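# The Limits of Low-Discrepancy Sub-sampling for Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Kaufmann and Maillard proposed to derandomize their bandit algorithm RB-SDA by placing its blocks with a low-discrepancy sequence. They expected the resulting algorithm, LDS-SDA, to remain asymptotically optimal, and left its analysis open. We show that low discrepancy does not suffice. We reorder the one-dimensional Halton sequence so that its discrepancy keeps the optimal order, while the regret becomes $T^{1/2+o(1)}$ on every Gaussian instance with distinct means, even with forced exploration. No sequence of optimal discrepancy has a larger exponent. More generally, we find the exact worst-case exponent at every discrepancy level and on every such instance of four classical families. We also prove that the golden-ratio sequence is asymptotically optimal for Gaussian, Bernoulli and Poisson arms. On two exponential arms without forced exploration, however, its regret is $\Theta((\log T)^{3/2})$, for an arithmetic reason.

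## 1 Introduction

In a $K$-armed bandit, a learner repeatedly selects one of $K$ unknown distributions $\nu_1,\dots,\nu_K$ and collects a reward drawn from it. Let $\mu_k$ be the mean of $\nu_k$, let arm 1 be the best, and let $A_t$ be the $t$-th selection. The *regret* is

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T(\mu_1-\mu_{A_t})\Big].$$

For a one-parameter exponential family with Kullback–Leibler divergence $\mathrm{kl}$, Lai and Robbins [1] showed that uniformly efficient algorithms satisfy

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge c^\star:=\sum_{k\ge2}\frac{\mu_1-\mu_k}{\mathrm{kl}(\mu_k,\mu_1)}.$$

We call an algorithm *asymptotically optimal* on an instance if $\mathcal R_T\le(c^\star+o(1))\log T$.

Sub-sampling reaches this bound without knowledge of the family. The idea, introduced with BESA [2], is to compare a rarely pulled arm with an equally small part of the history of the most pulled arm. Chan [3] proved the optimality of SSMC, which uses some forced exploration. Baudry, Kaufmann and Maillard [4] dispensed with forced exploration for Gaussian, Bernoulli and Poisson arms by using a random block of the history (RB-SDA). Their analysis rests on *diversity*: successive rounds must offer many disjoint blocks.

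The authors of [4] also proposed two deterministic samplers which they believed to be diverse enough. LB-SDA uses the last block, and was later proved optimal with forced exploration [5]. LDS-SDA places the block with a low-discrepancy sequence, such as those of Halton or Sobol. It performs as well as RB-SDA in the experiments of [4], but to our knowledge no regret bound is known for it.

In this paper we determine what low discrepancy guarantees. The difficulty is that the history grows while the sampler moves through it. A sequence can spread its *relative* positions evenly and still return to the same *absolute* positions again and again. We construct a sequence of optimal discrepancy that visits only about $\sqrt T$ positions in $T$ rounds, and we show that this is the extreme case. For two arms, we turn the number of visited positions into a necessary and sufficient condition for optimality.

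Section 2 describes the algorithm and Section 3 states the results. Section 4 derives them from seven lemmas, which are proved in the appendices.

## 2 Sub-sampling Duelling Algorithms Driven by a Sequence

Let $(Y_{k,s})_{s\ge1}$ be the i.i.d. rewards of arm $k$, and let $\hat Y_{k,n}$ be the mean of the first $n$ of them. The *block* of length $n$ at position $p\ge 0$ consists of the rewards numbered $p+1,\dots,p+n$.

**Instances.** All arms belong to one of four families: Gaussian with a common variance (normalized to 1), exponential, Bernoulli with means in $(0,1)$, or Poisson with positive means. Throughout, the means are distinct, $\mu_1>\dots>\mu_K$, and $\Delta=\mu_1-\mu_2$. We set

$$\lambda=1\ \text{ (Gaussian, exponential)},\qquad \lambda=\frac{\log\nu_1(\{0\})}{\log\nu_2(\{0\})}>1\ \text{ (Bernoulli, Poisson)}.$$

**The algorithm.** LDS-SDA takes a sequence $u=(u_s)_{s\ge1}$ in $[0,1]$ and a nondecreasing forced exploration rate $f_s=o(\log s)$. The version of [4] has $f\equiv0$.

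Round 1 pulls every arm. Let $N_k(s)$ be the count of arm $k$ after $s$ rounds. The *leader* $\ell(s)$ is an arm of largest count, with ties going to a largest empirical mean. The other arms are *challengers*. Challenger $k$ wins its duel at index $s$ if its empirical mean is at least the mean of the leader's block of length $N_k(s)$ at position

$$\big\lceil u_s\,(N_{\ell(s)}(s)-N_k(s))\big\rceil .$$

Round $s+1$ pulls the winning challengers and all arms with $N_k(s)<f_s$. If there is no such arm, it pulls the leader. Drawn duels go to the challenger as in [5], since otherwise a Bernoulli challenger whose only reward is 0 could never win.

**Discrepancy and coverage.** We define

$$D(N)=\sup_{t\in[0,1]}\big|\#\{s\le N:u_s<t\}-Nt\big|,\qquad V(N)=\#\{\lfloor su_s\rfloor:s\le N\}.$$

We call $V$ the *coverage*. For $\delta\in[0,1)$, let $\mathcal U_\delta$ be the set of sequences with $D(N)=O(N^\delta+\log N)$. No sequence has $D(N)=o(\log N)$ [6], so $\mathcal U_0$ is the best possible class.

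**Particular sequences.** The class $\mathcal U_0$ contains the van der Corput sequence $(v_s)$, obtained by reflecting the binary digits of $s$ about the radix point. This is Halton's sequence in dimension one. The class also contains Sobol's sequence, and the fractional parts $\{s\alpha\}$ for every *badly approximable* $\alpha$ [7]. Badly approximable means $\inf_{q\ge1}q\|q\alpha\|>0$, where $\|\cdot\|$ is the distance to $\mathbb Z$. The standard example is $\varphi=(1+\sqrt5)/2$. The constant sequence $u\equiv1$ gives LB-SDA and has $V(N)=N$.

## 3 Regret Lower and Upper Bounds for LDS-SDA

Our main result gives the exact guarantee implied by a discrepancy bound.

**Theorem 3.1 (Exact worst-case exponent).** *Let $\delta\in[0,1)$ and $\beta=\max\{0,\,1-\lambda(1-\delta)/2\}$.*

1. *There is one sequence $u\in\mathcal U_\delta$ such that $\mathcal R_T\ge T^{\beta-o(1)}$ for every instance and every $f$. For $\delta=0$, it is obtained by permuting $(v_s)$ inside each range $2^k\le s<2^{k+1}$.*
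2. *For every $u\in\mathcal U_\delta$, every instance and every $f$, we have $\mathcal R_T\le T^{\beta+o(1)}$. If $\lambda(1-\delta)>2$, LDS-SDA is asymptotically optimal on the instance.*

With optimal discrepancy, the regret can thus be $T^{1/2+o(1)}$ on all Gaussian and exponential instances at once. It is then also polynomial on Bernoulli and Poisson instances whose two best means are close. The forced exploration of [3, 5] does not change the exponent.

Some classical sequences do succeed.

**Theorem 3.2 (Kronecker sequences).** *Let $u_s=\{s\alpha\}$ with $\alpha$ badly approximable. For every $f$, including $f\equiv0$, LDS-SDA is asymptotically optimal on all Gaussian, Bernoulli and Poisson instances.*

For two arms, we characterize the sequences that succeed, with no assumption on their discrepancy.

**Theorem 3.3 (Coverage criterion).** *Let $K=2$ and $f\equiv0$, and let $u$ be arbitrary.*

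1. *LDS-SDA is asymptotically optimal on all Bernoulli instances if and only if $V(N)=N^{1-o(1)}$. The same holds for Poisson instances.*
2. *It is asymptotically optimal on all Gaussian instances if and only if $V(N)=Ne^{-o(\sqrt{\log N})}$.*
3. *If $V(N)\ge N^\varepsilon$ for some $\varepsilon>0$ and all large $N$, then on every exponential instance*
$$\mathcal R_T=\Theta\Big(\sum_{r\le T}\frac1{V(r)}\Big).$$

**Corollary 3.4.** *Let $K=2$ and $f\equiv0$.*

1. *On every exponential instance, $u_s=\{s\varphi\}$ gives $\mathcal R_T=\Theta((\log T)^{3/2})$, whereas $u\equiv1$ gives $\Theta(\log T)$.*
2. *For every $u$ and almost every $\omega\in[0,1]$, the shifted sequence $\{u_s+\omega\}$ is asymptotically optimal on all Gaussian, Bernoulli and Poisson instances.*

So with two arms, one random shift in the manner of Cranley and Patterson [8] repairs even the sequence of Theorem 3.1 on these three families.

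## 4 Structure of the Proof

Constants may depend on the instance, on $u$ and on $f$. Let $n_r=\lceil A\log r\rceil$. Let $G_r$ be the event that, for every arm $k$, each block of length at least $n_r$ among its first $r$ rewards has mean within $\frac13\min_i(\mu_i-\mu_{i+1})$ of $\mu_k$. By Chernoff's inequality and a union bound, we can fix $A$ so that $\mathbb P(G_r^c)=O(r^{-2})$. For large $r$ we have $f_r\le n_r$.

### 4.1 Lower bounds

An unlucky start can exclude the best arm for a long time, as is known for the plain bootstrap [9]. The first lemma relates this to coverage. Fix $\xi<\mu_2$, with $\xi>\mu_3$ if $K\ge3$, and with $\xi>0$ outside the Gaussian case.

**Lemma 4.1 (Starvation).** *There is $c_0>0$ such that, for all large $R$, all integers $j\ge\max(1,f_R)$ and all $x<\xi$,*

$$\big(2j+(K-2)n_R+2\big)\,V(R)\,\mathbb P(\hat Y_{2,j}\le x)\le c_0\quad\Longrightarrow\quad\mathbb P(N_1(R)\le j)\ge c_0\,\mathbb P(Y_{1,1}\le x)^j .$$

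The second lemma is the main construction.

**Lemma 4.2 (Small discrepancy with small coverage).** *For each $\delta\in[0,1)$ there is $u\in\mathcal U_\delta$ with $V(N)=O(N^{(1-\delta)/2}\log^2N)$. For $\delta=0$, it permutes $(v_s)$ inside each dyadic range.*

**Proof of Theorem 3.1(1).** The first $R$ rounds use at most $KR$ pulls, so

$$\mathcal R_{KR}\ge\Delta\,(R-j)\,\mathbb P(N_1(R)\le j).\tag{1}$$

Let $0<\gamma<\gamma'$, and consider large $R$ with $V(R)\le R^\gamma$. We choose $j$ and $x$ as follows.

- *Bernoulli and Poisson.* Take $x=0$ and $j=\lceil\gamma'\log R/\log(1/\nu_2(\{0\}))\rceil$.
- *Gaussian.* Take $j=\max(1,\lceil f_R\rceil)$ and $x=\mu_2-\sqrt{2\gamma'\log R/j}$. Then $x\to-\infty$, so $\log\mathbb P(Y_{1,1}\le x)\sim-x^2/2$.
- *Exponential.* Take $j$ as in the Gaussian case and $x=(\mu_2/e)R^{-\gamma'/j}$. Then $x\to0$, so $\mathbb P(Y_{1,1}\le x)\ge x/(2\mu_1)$. Moreover $\mathbb P(\hat Y_{2,j}\le x)\le(jx/\mu_2)^j/j!\le(ex/\mu_2)^j$.

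In each case $f_R\le j=O(\log R)$, $x<\xi$, and

$$\mathbb P(\hat Y_{2,j}\le x)\le R^{-\gamma'},\qquad\mathbb P(Y_{1,1}\le x)^j\ge R^{-\lambda\gamma'-o(1)}.$$

Apply Lemma 4.1 and (1), and let $\gamma'\downarrow\gamma$. This gives

$$\mathcal R_{KR}\ge R^{1-\lambda\gamma-o(1)}\quad\text{along the }R\text{ with }V(R)\le R^\gamma.\tag{2}$$

For the sequence of Lemma 4.2, this covers all large $R$ for every $\gamma>(1-\delta)/2$. Since the regret is nondecreasing and eventually at least $\Delta$, the result follows. ∎

### 4.2 Upper bounds

We use a decomposition of the type introduced in [3] and adapted in [4].

**Lemma 4.3.** *We have $\mathcal R_T\le(c^\star+o(1))\log T+C\sum_{r<T}\mathbb P(\ell(r)\ne1)$.*

Let $F_j$ be the distribution function of $\hat Y_{2,j}$, and let $Q_j=F_j(\hat Y_{1,j})$. Given the first $j$ rewards of arm 1, $Q_j$ is its chance of beating a fresh block of arm 2. The balance function of [2, 4] is $\mathbb E(1-Q_j)^M$. Put $r'=\lfloor r/2\rfloor$, $L_r=\lfloor r/(4K^2n_r)\rfloor$ and

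$$W(r)=\min_{1\le a\le r-L_r}\ \min_{0\le c\le a}\ \#\{\lceil u_s(s-c)\rceil:a\le s<a+L_r\},$$

where $a$ and $c$ are integers.

**Lemma 4.4 (Sub-optimal leader).** *For large $r$,*

$$\mathbb P(\ell(r)\ne1)\le O(r^{-2})+\sum_{j<n_r}\mathbb P\Big(Q_j\le\frac{5n_r\log r}{W(r)}\Big).\tag{3}$$

*If $K=2$, $f\equiv0$ and $V(r')\ge42n_r^3$, then also*

$$\mathbb P(\ell(r)\ne1)\le O(r^{-2})+\sum_{j<n_r}7j^2\,\mathbb E\exp\Big(-\frac{Q_jV(r')}{21j^3}\Big).\tag{4}$$

The next lemma concerns only the rewards. The two that follow it concern only the sequence.

**Lemma 4.5.** *There are $q_0,C>0$ such that, for all $j\ge1$ and $0<q\le q_0$,*

$$\mathbb P(Q_j\le q)\le\begin{cases}(Cjq)^\lambda&\text{(Bernoulli, Poisson)},\\ q\,e^{-\Delta\sqrt{\log(1/q)}}&\text{(Gaussian)},\\ q\,e^{-j\,\mathrm{kl}(\mu_2,\mu_1)}&\text{(exponential)}.\end{cases}$$

**Lemma 4.6.** *If $u\in\mathcal U_\delta$, then $W(r)\ge r^{(1-\delta)/2-o(1)}$. If $u_s=\{s\alpha\}$ with $\alpha$ badly approximable, then $W(r)=\Omega(r/\log^4r)$.*

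**Lemma 4.7.** *The sequence $\{s\varphi\}$ has $V(N)=\Theta(N/\sqrt{\log N})$. For every $u$ and almost every $\omega$, the sequence $\{u_s+\omega\}$ has $V(N)=\Omega(N/\log^3N)$.*

**Proof of Theorem 3.1(2).** By (3) and Lemmas 4.5 and 4.6,

$$\mathbb P(\ell(r)\neq1)\le r^{-\lambda(1-\delta)/2+o(1)}+O(r^{-2}).$$

Sum over $r$ and apply Lemma 4.3. The series converges when $\lambda(1-\delta)>2$. ∎

**Proof of Theorem 3.2.** The threshold in (3) is now $O(\log^6r/r)$. By Lemma 4.5, the sum in (3) is at most

$$r^{-\lambda+o(1)}\ \text{ (Bernoulli, Poisson)},\qquad r^{-1}e^{-(\Delta-o(1))\sqrt{\log r}}\ \text{ (Gaussian)}.\tag{5}$$

Both bounds are summable in $r$, so Lemma 4.3 gives optimality. ∎

### 4.3 Two arms

**Proof of Theorem 3.3.** *Sufficiency in 1 and 2.* In (4), use $\mathbb Ee^{-MQ_j}\le\mathbb P(Q_j\le q)+e^{-Mq}$ with $M=V(r')/(21j^3)$ and $q=\log^5r/V(r')$. The terms $e^{-Mq}$ contribute $e^{-\Omega(\log^2r)}$. Under the respective conditions on $V$, Lemma 4.5 bounds the remaining terms by (5). Lemma 4.3 concludes.

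*Necessity in 1.* Suppose $V(R)\le R^\gamma$ infinitely often, with $0<\gamma<1$. Choose means close enough that $\lambda\gamma<1$, and apply (2).

*Necessity in 2.* Suppose $V(R)\le Re^{-\eta\sqrt{\log R}}$ infinitely often, with $\eta>0$. Let $\Phi$ be the standard normal distribution function, and define $z$ by

$$\Phi(-z)=\frac{c_0}{4R}\,e^{\eta\sqrt{\log R}}.$$

Then $z\sim\sqrt{2\log R}$ and $\Phi(-z-\Delta)=\Phi(-z)e^{-(\Delta+o(1))z}$. Apply Lemma 4.1 with $j=1$ and $x=\mu_2-z$. Together with (1), it gives

$$\mathcal R_{2R}\ge\exp\big((\eta-\sqrt2\Delta-o(1))\sqrt{\log R}\big)$$

along those $R$. This is not $O(\log R)$ when $\Delta<\eta/\sqrt2$.

*Part 3.* Take $j=1$ and $x=c_1/V(r)$ in Lemma 4.1, with $0<c_1<\min(\xi,c_0\mu_2/4)$. This gives $\mathbb P(N_1(r)=1)=\Omega(1/V(r))$. On that event round $r$ pulls arm 2. Since $T$ pulls make $T-1$ rounds, the lower bound follows.

Conversely, integrating the bound of Lemma 4.5 yields

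$$\mathbb Ee^{-MQ_j}=\int_0^\infty Me^{-Mq}\,\mathbb P(Q_j\le q)\,dq\le\frac{e^{-j\,\mathrm{kl}(\mu_2,\mu_1)}}M+e^{-q_0M}.$$

The right side of (4) is therefore $O(1/V(r'))$. Lemma 4.3 concludes, because $V(r)\le r$ implies $\log T\le\sum_{r\le T}1/V(r)$. ∎

Corollary 3.4 follows from Theorem 3.3 and Lemma 4.7, since $\sum_{r\le T}\sqrt{\log r}/r=\Theta((\log T)^{3/2})$.

## 5 Conclusion

The optimality of RB-SDA does not extend to all low-discrepancy samplers. On a fixed Gaussian instance, optimal discrepancy guarantees regret $T^{1/2+o(1)}$ and no smaller exponent. The relevant quantity is the number of distinct block positions, and badly approximable rotations provide enough of them for the three families treated in [4].

Two questions remain open. We have not treated tied means. We have also not decided whether the unmodified Halton and Sobol sequences are optimal on all Gaussian, Bernoulli and Poisson instances. Theorem 3.1(2) applies to them, and for two arms Theorem 3.3 reduces the question exactly to counting the integers $\lfloor su_s\rfloor$.

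## References

[1] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[2] A. Baransi, O.-A. Maillard and S. Mannor. Sub-sampling for multi-armed bandits. *ECML-PKDD*, 2014.

[3] H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.*, 2020.

[4] D. Baudry, E. Kaufmann and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*, 2020.

[5] D. Baudry, Y. Russac and O. Cappé. On limited-memory subsampling strategies for bandits. *ICML*, 2021.

[6] W. M. Schmidt. Irregularities of distribution, VII. *Acta Arith.*, 1972.

[7] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

[8] R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*, 1976.

[9] B. Kveton, C. Szepesvári, S. Vaswani, Z. Wen, M. Ghavamzadeh and T. Lattimore. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *ICML*, 2019.

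[10] J. Spencer. *Ten Lectures on the Probabilistic Method*. SIAM, 1987.

[11] A. Eskin, G. Margulis and S. Mozes. Quadratic forms of signature (2,2) and eigenvalue spacings on rectangular 2-tori. *Ann. of Math.*, 2005.

[12] P. Bernays. *Über die Darstellung von positiven, ganzen Zahlen durch die primitiven, binären quadratischen Formen einer nicht-quadratischen Diskriminante*. Dissertation, Göttingen, 1912.

## A Starvation of the Optimal Arm: Proof of Lemma 4.1

A random walk with positive drift stays strictly positive forever with positive probability. As the arms are independent, the event

$$E=\{\hat Y_{2,n}>\xi\text{ and }\hat Y_{k,n}<\xi\ \text{ for all }n\ge1,\ k\ge3\}$$

has positive probability. Set $c_0=\mathbb P(E)/4$ and $w=2j+(K-2)n_R$.

Let $P$ be the set of integers $p\ge0$ that lie in $[\lfloor su_s\rfloor-w,\lfloor su_s\rfloor+1]$ for some $s\le R$. This set is deterministic, and $|P|\le(w+2)V(R)$. Let $B$ be the event that all blocks of arm 2 with length $j$ and position in $P$ have mean above $x$. By hypothesis, $\mathbb P(B^c)\le c_0$.

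Let $G'_R$ be the part of $G_R$ that concerns arms $2,\dots,K$. For large $R$ we have $\mathbb P(E\cap B\cap G'_R)\ge c_0$. Independently, the first $j$ rewards of arm 1 are all at most $x$ with probability $\mathbb P(Y_{1,1}\le x)^j$.

On the intersection of these events, we prove by induction on $s\le R$ that

$$\ell(s)=2,\qquad N_1(s)\le j,\qquad N_k(s)\le n_R\quad(k\ge3).$$

This holds for $s=1$. Assume it holds for some $s<R$.

- An arm $k\ge3$ with count $n_R$ is not forced, and it loses its duel by $G'_R$.
- If $N_1(s)=j$, arm 1 is not forced. Every round pulls some arm, so $s-w\le N_2(s)-j\le s$. The position of the block thus lies in $P$, and arm 1 loses by $B$.
- A challenger with the same count as arm 2 faces the whole history of arm 2, and it loses because $\xi$ separates their empirical means. If it is forced, so is arm 2.

Hence the bounds on the counts persist, and arm 2 still has a largest count. It also has the strictly largest empirical mean, so $\ell(s+1)=2$. ∎

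## B Construction of the Sequence: Proof of Lemma 4.2

We move the points $(s,v_s)$ onto a small number of hyperbolas $xy=\text{const}$. In a geometric grid, such hyperbolas cross the cells from corner to corner. A single label then determines both coordinates of a point within its cell. The labels must be evenly spread along rows and columns at the same time. We achieve this by iterating the classical balanced colouring of two permutations [10].

**Lemma B.1.** *Let $Z$ be a set of size $2^k$, $k\ge1$, with two linear orders. There is a map $\tau:Z\to[0,1)$ such that, for every interval $I$ of either order and every $t\in[0,1]$,*

$$\big|\#\{z\in I:\tau(z)<t\}-t|I|\big|\le2k+1.$$

*Proof.* In each order, match the first element with the second, the third with the fourth, and so on. The union of two perfect matchings is bipartite, so it has a proper colouring by $\{0,1\}$. An interval $I$ cuts at most two pairs of its own order, so it contains $|I|/2\pm1$ elements of each colour.

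Take the colour as the first binary digit of $\tau$. Repeat inside each colour class with the induced orders, for $k$ levels in all.

Let $e_m$ be the largest difference between $2^{-m}|I|$ and the number of elements of $I$ with $m$ prescribed first digits. Then $e_0=0$ and $e_m\le e_{m-1}/2+1$, so $e_m\le2$. Rounding $t$ up to a multiple of $2^{-k}$ leaves the count unchanged and changes $t|I|$ by at most 1. After rounding, $[0,t)$ is a union of at most $k$ dyadic intervals. ∎

Set $u_1=1/2$. For $N=2^k$ with $k\ge1$, we now define $u_s$ for $N\le s<2N$.

Consider a family of $N$ points in $[N,2N]\times[0,1]$. Call its *error* the supremum, over axis-parallel subrectangles, of the absolute difference between the number of points and the area. Since $(v_s)\in\mathcal U_0$, the set $Z=\{(s,v_s):N\le s<2N\}$ has error $O(k)$. Its ordinates are the odd multiples of $1/(2N)$ in $(0,1)$.

**Step 1: moving the points.** Let $H=\lceil N^{(1-\delta)/2}\rceil$ and $b=2^{1/H}$. Column $i$ is $[Nb^i,Nb^{i+1})$, for $0\le i<H$. Row $l$ is $(b^{-l-1},b^{-l}]$, for $l\ge0$. Only rows with $l\le H(k+1)$ meet $Z$.

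Order $Z$ lexicographically by $(i,l)$, and also by $(l,i)$, breaking ties arbitrarily. Take $\tau$ from Lemma B.1. Move each point $z$ of cell $(i,l)$ to

$$(x',y')=\big(Nb^{\,i+\tau(z)},\ b^{-l-\tau(z)}\big).$$

The point stays in its cell. The product $x'y'=Nb^{i-l}$ takes at most $H(k+2)$ values.

**Step 2: the new error is $O(\mathcal E)$, where $\mathcal E=N/H^2+k$.** By inclusion–exclusion and passage to limits, it suffices to consider rectangles $[N,x)\times(y,1]$ with $x=Nb^{i+\sigma}$, $y=b^{-l-\sigma'}$ and $\sigma,\sigma'\in[0,1]$. Such a rectangle has four parts.

(a) *The whole cells in columns $<i$ and rows $<l$.* They form a rectangle whose count has not changed. Its error is $O(k)$.

(b) *The part of column $i$ in rows $<l$.* The corresponding whole cells form a rectangle of area $S=O(N/H)$. Its $S+O(k)$ points form an interval of the first order. Such a point has $x'<x$ exactly when $\tau(z)<\sigma$. By Lemma B.1, the part therefore contains $\sigma S+O(k)$ points. Its area is

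$$S\,\frac{b^\sigma-1}{b-1}=\sigma S+O(S/H)=\sigma S+O(N/H^2).$$

(c) *The part of row $l$ in columns $<i$.* The same argument applies with the second order. The whole cells again have area $O(N/H)$, and $y'>y$ exactly when $\tau(z)<\sigma'$. The relevant fraction of the area is $(1-b^{-\sigma'})/(1-b^{-1})=\sigma'+O(1/H)$.

(d) *The part of cell $(i,l)$.* This cell has area $O(N/H^2)$, so it holds $O(\mathcal E)$ points.

**Step 3: returning to a sequence.** Give the moved points the indices $s=N,\dots,2N-1$ in increasing order of $x'$. By Step 2, $|s-x'|=O(\mathcal E)$.

Displacements of $O(\mathcal E)$ horizontally and $O(\mathcal E/N)$ vertically keep the error $O(\mathcal E)$. Indeed, they affect the count of a rectangle only through the points of four strips, each of area $O(\mathcal E)$.

*Case $\delta>0$.* Put $u_s=x'y'/s$ if this number is at most 1, and $u_s=0$ otherwise. We have $|x'y'/s-y'|=O(\mathcal E/N)$. The exceptional points thus satisfy $y'\ge1-O(\mathcal E/N)$, so there are $O(\mathcal E)$ of them. The points $(s,u_s)$ therefore have error $O(\mathcal E)=O(N^\delta)$, and $su_s$ takes $O(Hk)$ values. Summing over the dyadic ranges gives both claims.

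*Case $\delta=0$.* Here $\mathcal E=O(k)$. Assign the odd multiples of $1/(2N)$ as the values $u_s$, in increasing order of $y'$. This permutes $(v_s)$ in the range, and $|u_s-y'|=O(k/N)$ by Step 2. The points $(s,u_s)$ have error $O(k)$. Moreover $su_s=x'y'+O(k)$, so $\lfloor su_s\rfloor$ takes $O(Hk^2)$ values in the range. Summing over the ranges bounds $V$.

Finally, $u_1,\dots,u_{N-1}$ are exactly the multiples of $1/N$ in $(0,1)$, so $D(N-1)\le1$. Hence $D(M)=O(k)$ for $N\le M<2N$. ∎

## C Regret Decomposition: Proof of Lemma 4.3

The first $T$ pulls occur within $T$ rounds, so $\mathcal R_T\le\sum_k(\mu_1-\mu_k)\mathbb EN_k(T)$. Fix $k\ge2$ and $x\in(\mu_k,\mu_1)$. Let $n^\star=\lceil\log T/\mathrm{kl}(x,\mu_1)\rceil$, which exceeds $f_T$ for large $T$.

Arm $k$ is pulled at most once at each count $n\ge n^\star$. If this happens while arm 1 leads, then either $\hat Y_{k,n}\ge x$, or one of at most $T$ blocks of length $n$ of arm 1 has mean at most $x$. By Chernoff's inequality,

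$$\mathbb EN_k(T)\le n^\star+\sum_{n\ge n^\star}\big(e^{-n\,\mathrm{kl}(x,\mu_k)}+Te^{-n\,\mathrm{kl}(x,\mu_1)}\big)+\sum_{r<T}\mathbb P(\ell(r)\ne1).$$

The middle sum is $O(1)$. Letting $x\downarrow\mu_k$ concludes. ∎

## D Probability of a Sub-optimal Leader: Proof of Lemma 4.4

As in [2, 4], we look for a long run of duels lost by arm 1. The block positions can depend on the rewards, so we cover the possible runs by deterministic lists of positions.

We work on $G_r$ and within the first $r$ rounds. Call an arm *saturated* when its count is at least $n_r$. Saturated arms are not forced. Between saturated arms, both duels and ties for leadership go to the larger true mean. Consequently, once the leader is saturated, the largest count increases only in rounds that pull the leader alone.

Suppose arm 1 is saturated after round $r'$. As long as it is a challenger it is pulled, and the largest count stays fixed at a value at most $r'$. It therefore leads by round $2r'$. It then keeps the lead, because saturated challengers lose and the others reach a count of at most $n_r$. Thus

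$$G_r\cap\{\ell(r)\ne1\}\subset\{N_1(r')<n_r\}.$$

We now assume $N_1(r')<n_r$.

**Proof of (3).** Call an index $s<r'$ *solo* if $\ell(s)$ is saturated and is the only arm pulled in round $s+1$. The largest count after round $r'$ is at least $r'/K$, so there are at least $r'/K-n_r$ solo indices.

At a solo index, every saturated challenger is worse than the leader, and so loses at the next index too. A run of solo indices can therefore be interrupted only by a pull of an unsaturated arm. There are at most $Kn_r$ such pulls. For large $r$, we can thus find $L_r$ consecutive solo indices $a\le s<a+L_r$.

Along this run, the leader is a fixed arm $k\ge2$, and arm 1 has a fixed count $j<n_r$. Arm 1 loses against the blocks at positions $\lceil u_s(s-c)\rceil$, where $c=a-N_k(a)+j\in[0,a]$.

For fixed $(k,j,a,c)$, these positions are deterministic, and they yield at least $W(r)/j$ disjoint blocks. Arm $k$ is stochastically no larger than arm 2. Given the rewards of arm 1, the probability of losing against all these blocks is therefore at most $\exp(-Q_jW(r)/j)$. This is at most $r^{-5}$ when $Q_j>5n_r\log r/W(r)$. A union bound over at most $Kn_rr^2$ tuples proves (3).

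**Proof of (4).** Write $V=V(r')$. Let $s_1<\dots<s_V\le r'$ be the indices at which $\lfloor su_s\rfloor$ takes a new value. For each $j<n_r$, cut this list into consecutive groups of size

$$g_j=\lfloor V/(6j^2)\rfloor\ge V/(7j^2).$$

There are at most $7j^2$ complete groups, and they are deterministic.

Since $\sum_j1/(2j^2)<1$, some $j<n_r$ satisfies $N_1(s_i)=j$ for at least $V/(2j^2)$ consecutive values of $i$. Discard the last of these, and those with $s_i<2j$. At least $V/(2j^2)-2j\ge2g_j$ remain, so they include a complete group.

At each index $s$ of that group, $N_2(s)=s+1-j>j$. Arm 1 therefore loses against the block of arm 2 at position

$$\lceil u_s(s+1-2j)\rceil\in\big[\lfloor su_s\rfloor-2j+1,\ \lfloor su_s\rfloor+1\big].$$

Sort the $g_j$ distinct values $\lfloor su_s\rfloor$ and keep one in every $3j$, starting with the smallest. This gives at least $V/(21j^3)$ disjoint blocks. Conditioning on the rewards of arm 1 and taking a union bound over $j$ and the groups proves (4). ∎

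## E Analysis of the Four Families: Proof of Lemma 4.5

Each $F_j(\mu_2)$ is positive, and $F_j(\mu_2)\to1/2$. Choose $q_0<\inf_jF_j(\mu_2)$. Then $F_j(x)\le q\le q_0$ implies $x<\mu_2$.

**Bernoulli and Poisson.** The function $x\mapsto\mathrm{kl}(x,\mu_1)-\mathrm{kl}(x,\mu_2)$ is affine. Hence $\mathrm{kl}(x,\mu_1)-\lambda\,\mathrm{kl}(x,\mu_2)$ is concave. It vanishes at $0$ and is positive at $\mu_2$, so it is nonnegative on $[0,\mu_2]$.

Let $x$ be the largest nonnegative multiple of $1/j$ with $F_j(x)\le q$. If there is none, the probability to be bounded is zero. Stirling's formula gives $\mathbb P(\hat Y_{2,j}=x)\ge e^{-j\,\mathrm{kl}(x,\mu_2)}/(Cj)$. Therefore

$$\mathbb P(Q_j\le q)=\mathbb P(\hat Y_{1,j}\le x)\le e^{-j\,\mathrm{kl}(x,\mu_1)}\le e^{-\lambda j\,\mathrm{kl}(x,\mu_2)}\le(Cjq)^\lambda.$$

**Gaussian.** Write $q=\Phi(-z)$. If $q_0$ is small enough, then $z\ge\sqrt{\log(1/q)}$. We conclude from

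$$\mathbb P(Q_j\le q)=\Phi(-z-\Delta\sqrt j)\le e^{-\Delta z}\,\Phi(-z).$$

**Exponential.** The ratio of the density of $\hat Y_{1,j}$ to that of $\hat Y_{2,j}$ is increasing. It equals $e^{-j\,\mathrm{kl}(\mu_2,\mu_1)}$ at $\mu_2$. Since $F_j(\hat Y_{2,j})$ is uniform on $[0,1]$, the bound follows. ∎

## F Diversity in a Window: Proof of Lemma 4.6

Fix $a$ and $c$ as in the definition of $W(r)$. Write $L=L_r=\Theta(r/\log r)$ and $t=s-c$.

### F.1 Sequences of small discrepancy

Let $\bar D=1+\max_{N\le r}D(N)$ and $h=\lfloor\sqrt{L\bar D}\rfloor$. For large $r$ we have $h\le L/2$. On the last $h$ indices of the window, $t$ ranges over $[t_0,t_0+h)$ with $t_0\ge L/2$.

Any position $p=\lceil tu_s\rceil$ taken there satisfies $p\le t_0+h$. All indices that produce it have

$$u_s\in\Big[\frac{p-1}{t_0+h},\ \frac p{t_0}\Big].$$

This interval has length at most $(h+1)/t_0\le4h/L$. By the definition of the discrepancy, at most $4h^2/L+4\bar D\le8\bar D$ of the $h$ indices produce $p$. Hence $W(r)\ge h/(8\bar D)\ge r^{(1-\delta)/2-o(1)}$.

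### F.2 Badly approximable rotations

Keep the last $\lfloor L/2\rfloor$ indices of the window, so that $L/2\le t\le r$. Let $\Pi$ be the number of pairs $s<s'$ among them that have the same position. By Cauchy–Schwarz, the number of distinct positions is at least $\lfloor L/2\rfloor^2/(L+2\Pi)$. It thus suffices to prove $\Pi=O(r\log^2r)$.

This is a pair-correlation estimate for a quadratic form, of the kind studied in [11] through lattice-point counts. Since we can afford logarithmic losses, an elementary argument suffices.

**Reduction to a second moment.** For a colliding pair, put

$$d=s'-s,\qquad X=t+t',\qquad y_-=u_s-u_{s'},\qquad y_+=u_s+u_{s'}.$$

The integers $(d,X)$ determine the pair, and $L\le X\le2r$. We have

$$|dy_+-Xy_-|=2\,|t'u_{s'}-tu_s|\le2.$$

Every $\sigma$ within $1/(rL)$ of $y_+/X$ therefore satisfies $|\sigma|\le3/L$, $|d\sigma-y_-|\le3/L$ and $|X\sigma-y_+|\le2/L$. Modulo 1, we have $y_-\equiv-d\alpha$ and $y_+\equiv(X+2c)\alpha$. Hence

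$$\|d(\alpha+\sigma)\|\le3/L,\qquad\|X(\alpha-\sigma)+2c\alpha\|\le2/L.\tag{6}$$

Let $B(\theta)=\#\{x\in\mathbb Z:0\le x\le2r,\ \|x\theta\|\le4/L\}$. For fixed $\sigma$, at most $B(\alpha+\sigma)$ values of $d$ satisfy (6). At most $B(\alpha-\sigma)$ values of $X$ do, as one sees by subtracting the smallest of them. Integrating over $\sigma$ and applying Cauchy–Schwarz gives

$$\frac{2\Pi}{rL}\le\int_JB(\theta)^2\,d\theta,\qquad J=[\alpha-3/L,\ \alpha+3/L].\tag{7}$$

**Bounding the second moment.** A planar lattice of covolume $v$ and shortest nonzero sup-norm $m$ has $O(1+1/v+1/m)$ points in $[-1,1]^2$. This follows by counting along lines parallel to a shortest vector. Apply it to the lattice

$$\big\{\big(x/(2r),\ (x\theta-p)L/4\big):x,p\in\mathbb Z\big\},$$

whose covolume is $L/(8r)$. We get $B(\theta)=O(r/L+1/m)$.

If $m<1$, a shortest vector comes from a reduced fraction $p/q$ with $1\le q\le2r$ and $|q\theta-p|\le4/L$. For $\theta\in J$, this fraction lies within $7/L$ of $\alpha$. Its contribution to the integral of $m^{-2}$ is at most

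$$\int_{\mathbb R}\min\Big(\frac{2r}q,\ \frac4{L|q\theta-p|}\Big)^2d\theta=\frac{32r}{Lq^2}.$$

Reduced fractions with $Q\le q<2Q$ are $1/(4Q^2)$-separated, so at most $1+56Q^2/L$ of them lie within $7/L$ of $\alpha$. Since $\alpha$ is badly approximable, there are none unless $Q^2=\Omega(L)$. Their number is thus $O(Q^2/L)$.

Summing over dyadic $Q\le2r$ gives

$$\int_JB^2=O\Big(\frac{r^2}{L^3}+\frac{r\log r}{L^2}\Big).$$

By (7), $\Pi=O(r\log^2r)$. ∎

## G Two Coverage Estimates: Proof of Lemma 4.7

### G.1 The golden ratio

We use Bernays' extension of Landau's theorem on sums of two squares [12]. It states that a primitive integral binary quadratic form of non-square discriminant, which is not negative definite, represents $\Theta(N/\sqrt{\log N})$ of the integers in $[1,N]$.

Let $\bar\varphi=(1-\sqrt5)/2$, and consider the form of discriminant 5

$$\Psi(x,y)=x^2+xy-y^2=(x\varphi-y)(y-x\bar\varphi).$$

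The two factors sum to $\sqrt5x$. With $u_s=\{s\varphi\}$, the integer $m_s=\Psi(s,\lfloor s\varphi\rfloor)$ therefore satisfies

$$m_s=\sqrt5\,su_s-u_s^2\in(0,\sqrt5s).$$

Each of $m_s$ and $\lfloor su_s\rfloor$ determines the other up to boundedly many choices. Thus $V(N)=\Theta(\#\{m_s:s\le N\})$, and Bernays' theorem gives the upper bound.

Conversely, let $n=\Psi(x,y)\ge1$. Changing both signs if needed, we may assume $\zeta=x\varphi-y>0$. The number $\varphi^2$ is a unit of norm 1 in $\mathbb Z[\varphi]$. Multiplying $\zeta$ by a suitable integer power of it gives a representation of $n$ with $\zeta\in[\varphi^{-2},1)$. For this representation,

$$y=\lfloor x\varphi\rfloor,\qquad0<x=\frac{\zeta+n/\zeta}{\sqrt5}\le2n.$$

So every represented integer in $[1,N/2]$ equals $m_s$ for some $s\le N$. This gives the lower bound.

### G.2 A random shift

Let $\omega$ be uniform on $[0,1]$. For $s<s'$, the function $\omega\mapsto s'\{u_{s'}+\omega\}-s\{u_s+\omega\}$ consists of at most three affine pieces, each of slope $s'-s$. The integer parts of its two terms therefore coincide with probability at most $6/(s'-s)$.

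The expected number of coinciding ordered pairs with $s,s'\le N$, including the diagonal, is thus $O(N\log N)$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=2^k$. Almost surely, this number is at most $N\log^3N$ for all large $k$. Cauchy–Schwarz then gives $V(N)\ge N/\log^3N$ for these $N$, and the monotonicity of $V$ concludes. ∎
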